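# STRONG CONVERGENCE THEOREMS OF HALPERN'S TYPE WITH LONG STEPS IN HILBERT SPACES AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $\alpha$-inverse-strongly monotone mapping and let $B$ be a maximal monotone operator in a Hilbert space such that $A+B$ has a zero. We study the forward-backward iteration of Halpern's type when its steps $\lambda_n$ are bounded away from zero but may exceed the classical bound $2\alpha$. Under Wittmann's conditions on the anchor coefficients, we prove strong convergence whenever $(\lambda_n-\alpha)^2+(\lambda_{n+1}-\alpha)^2\le2\alpha^2$. Alternating between any two steps which violate this inequality can cause divergence. We then prove strong convergence for unbounded steps, provided that they grow slowly, are separated by enough short steps, and are compatible with the anchor coefficients. In particular, if $N$ steps of a fixed length in $(0,2\alpha)$ are followed periodically by one step of length $\lambda$, then the threshold on $N$ for convergence in all problems has the exact order $(\lambda/\alpha)^{5/2}$ as $\lambda\to\infty$.

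2020 *Mathematics Subject Classification*: 47H05, 47H09, 47J25.

*Key words and phrases*: Maximal monotone operator, Inverse-strongly monotone mapping, Halpern's iteration, Forward-backward splitting, Long steps.

## 1. Introduction

Throughout this paper, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_K$ denotes the metric projection onto a nonempty closed convex set $K$. Fix $\alpha>0$. We consider a mapping $A:C\to H$ which is $\alpha$-inverse-strongly monotone, that is,
$$\alpha\|Ax-Ay\|^2\le\langle Ax-Ay,x-y\rangle,\quad\forall x,y\in C,$$
and a maximal monotone operator $B$ on $H$ with $\operatorname{dom}(B)\subset C$ and resolvents $J_\lambda=(I+\lambda B)^{-1}$. We assume that $Z=(A+B)^{-1}0$ is nonempty. These will be called the *standing assumptions*. Given $u,x_1\in C$, $\{\alpha_n\}\subset(0,1)$ and $\{\lambda_n\}\subset(0,\infty)$, the forward-backward version of Halpern's iteration [9] is
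$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\lambda_n}(x_n-\lambda_nAx_n),\quad\forall n\in\mathbb N.\tag{1.1}$$
Takahashi, Wong and Yao [15, Theorem 9] obtained the following result, in which the conditions on $\{\alpha_n\}$ are those of Wittmann [16].

**Theorem 1.** *Under the standing assumptions, suppose that*
$$0<a\le\lambda_n\le2\alpha,\qquad\sum_{n=1}^\infty|\lambda_{n+1}-\lambda_n|<\infty,$$
$$\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad\sum_{n=1}^\infty|\alpha_{n+1}-\alpha_n|<\infty.$$
*Then the sequence (1.1) converges strongly to $P_Zu$.*

López, Martín-Márquez, Wang and Xu [11] showed that neither condition of bounded variation is needed if $\limsup_n\lambda_n<2\alpha$. Relaxed variants of (1.1), with steps at most $2\alpha$, appear in [15, Theorem 10] and in Boţ and Meier [6].

The bound $2\alpha$ guarantees that each forward-backward mapping is nonexpansive. Two ways of passing it are well known. One can under-relax the method, which permits steps smaller than $4\alpha$; see [2, 7]. Alternatively, one can restrict the problem to convex minimization, where occasional long steps even accelerate the method; see Grimmer [8], Altschuler and Parrilo [1], and Bok and Altschuler [5]. We take from the latter papers the idea of estimating several steps together. Their inequalities involve function values, which are not available for general $A$ and $B$.

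In this paper, we pass the bound $2\alpha$ while keeping both the iteration (1.1) and the standing assumptions. We first prove that the two conditions on $\{\lambda_n\}$ in Theorem 1 can be replaced by
$$\lambda_n\ge a>0,\qquad(\lambda_n-\alpha)^2+(\lambda_{n+1}-\alpha)^2\le2\alpha^2.\tag{1.2}$$
Thus the pair $(\lambda_n,\lambda_{n+1})$ may leave the square $[0,2\alpha]^2$ as long as it stays in the circumscribed disk, and every second step may be as long as $(1+\sqrt2)\alpha$. This result (Theorem 10) contains Theorem 1 and the convergence result for (1.1) quoted from [11].

Next, we allow arbitrarily long steps (Theorem 11). Suppose that the short steps stay in a fixed compact subinterval of $(0,2\alpha)$. Then steps of length up to $2\alpha L$ are admissible if they are at least a constant times $L^{5/2}$ iterations apart. For fixed $L$, we need only $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. The bound $L=L_n$ may also increase to infinity, provided that $L_{n+1}^3-L_n^3\to0$ and $\alpha_nL_n^3\to0$.

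Finally, we show that the disk is exact for steps of period two and that the exponent $5/2$ cannot be lowered (Theorem 12). The case $B=0$ and scalar linear problems would suggest the exponent $2$. The larger exponent comes from the interaction of the two operators.

## 2. Preliminaries

We refer to [4] for the following facts. The resolvents $J_\lambda$ and the mapping $I-2\alpha A$ are nonexpansive. For every $\lambda>0$, the fixed point set of $J_\lambda(I-\lambda A)$ is $Z$, so $Z$ is closed and convex. If $T:C\to C$ is nonexpansive, $w_k\rightharpoonup w$ and $w_k-Tw_k\to0$, then $Tw=w$ (the demiclosedness principle).

It is convenient to normalize the problem. Put $z=P_Zu$ and replace $C$, $u$, $x_n$, $A$, $B$, $\lambda_n$ by
$$C-z,\quad u-z,\quad x_n-z,\quad2\alpha\big(A(\cdot+z)-Az\big),\quad2\alpha\big(B(\cdot+z)+Az\big),\quad t_n=\frac{\lambda_n}{2\alpha}.$$
The form of (1.1) is unchanged, and now
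$$\|Ax-Ay\|^2\le2\langle Ax-Ay,x-y\rangle,\qquad A0=0,\qquad0\in B0,\tag{2.1}$$
$$\langle u,w\rangle\le0,\quad\forall w\in Z.\tag{2.2}$$
In particular, $I-A$ is nonexpansive and $A$ is $2$-Lipschitz. We use this normalization in all lemmas and in the proofs of Section 4. We write $T_t=J_t(I-tA)$ and $T=T_1$. The mapping $T:C\to C$ is nonexpansive and $T0=0$.

The first lemma is known; see [6, Lemma 3].

**Lemma 2.** *Let $x\in C$, $t>0$ and $y=T_tx$. Then $\|y-Tx\|\le|1-1/t|\,\|x-y\|$. Consequently, if $t\ge\delta$ and $0<\delta\le1$, then $\|y-Ty\|\le(2/\delta)\|x-y\|$.*

*Proof.* Since $b=(x-y)/t-Ax\in By$, we have $y=J_1(y+b)$. Hence
$$\|y-Tx\|\le\|y+b-x+Ax\|=|1-1/t|\,\|x-y\|.$$
The second assertion follows from $\|y-Ty\|\le\|y-Tx\|+\|x-y\|$. ∎

Part (b) of the next lemma uses the standard argument behind Baillon's ergodic theorem [3].

**Lemma 3.** *Let $\varepsilon,R>0$. There are $M>0$ and $K\in\mathbb N$ such that, for all $x\in C$ with $\|x\|\le R$,*

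(a) $2\langle u,x\rangle\le\varepsilon+M\|x-Tx\|^2$;

(b) $\frac2K\sum_{k=0}^{K-1}\langle u,T^kx\rangle\le\varepsilon$.

*Proof.* If (a) fails, there is a bounded sequence $\{w_k\}\subset C$ with $2\langle u,w_k\rangle>\varepsilon+k\|w_k-Tw_k\|^2$. Then $w_k-Tw_k\to0$. A weak cluster point $w$ belongs to $Z$ and satisfies $2\langle u,w\rangle\ge\varepsilon$, contrary to (2.2).

For (b), put $m=\frac1K\sum_{k=0}^{K-1}T^kx$. Then $m\in C$, $\|m\|\le R$ and
$$K\|m-Tm\|^2+\sum_{k=0}^{K-1}\|T^kx-m\|^2=\sum_{k=0}^{K-1}\|T^kx-Tm\|^2\le4R^2+\sum_{k=0}^{K-2}\|T^kx-m\|^2.$$
Thus $\|m-Tm\|^2\le4R^2/K$. Apply (a) to $m$ with $\varepsilon/2$, and take $K$ large. ∎

We also need a variant of a familiar lemma on real sequences [17]. Its proof uses a last-index argument, as in Maingé [12].

**Lemma 4.** *Let $V_n\ge0$, $\beta_n\in[0,1]$ and $\sum_n\beta_n=\infty$. Suppose that for every $\varepsilon>0$ there is $n_0$ such that*
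$$V_q-V_p\le\varepsilon+\sum_{n=p}^{q-1}\beta_n(\varepsilon-V_n),\quad\forall q>p\ge n_0.$$
*Then $V_n\to0$.*

*Proof.* There is $n_1\ge n_0$ with $V_{n_1}\le2\varepsilon$, since otherwise $V_q\to-\infty$. For $q>n_1$, let $p$ be the largest index below $q$ with $V_p\le2\varepsilon$. The terms of the sum with $n>p$ are nonpositive, so $V_q\le4\varepsilon$. ∎

## 3. Forward-Backward Steps

A step $y=T_tx$ can be written uniquely as $y=x-t(a+b)$ with $a=Ax$ and $b\in By$. We begin with the usual estimate for one step.

**Lemma 5.** *Let $t>0$, $y=T_tx=x-t(a+b)$ and $y'=T_tx'=x'-t(a'+b')$. Put $g=2\langle a-a',x-x'\rangle-\|a-a'\|^2\ge0$. Then*
$$\|y-y'\|^2\le\|x-x'\|^2-t(1-t)\|a-a'\|^2-t^2\|b-b'\|^2-tg.\tag{3.1}$$
*If $t<1$, then also*
$$\|y-y'\|^2\le\|x-x'\|^2-(1-t)\|(x-y)-(x'-y')\|^2.\tag{3.2}$$

*Proof.* Take squared norms in $(y-y')+t(b-b')=(x-x')-t(a-a')$ and use the monotonicity of $B$. This gives (3.1). Then (3.2) follows from $\|v+w\|^2\le\|v\|^2/t+\|w\|^2/(1-t)$. ∎

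We mostly apply Lemma 5 with $x'=y'=a'=b'=0$. A step with $t>1$ then increases the squared norm by at most $t(t-1)\|Ax\|^2$. The next lemma shows that a preceding short step can compensate for this increase.

**Lemma 6.** *Let $0<t<1$, $\sigma=t(1-t)$ and $y=T_tx=x-th$, where $h=a+b$ as above. Put $v=h-b/(1-t)$. There is $w\in H$ such that $\|w\|\le\|h\|$, $Ay=(1-t)v+tw$ and*
$$\sigma\|Ay\|^2+\sigma^2\|v-w\|^2\le\sigma\|a\|^2+t^2\|b\|^2.$$

*Proof.* Define $w$ by $tw=(I-A)x-(I-A)y$. Then $\|w\|\le\|h\|$ and $Ay=a-th+tw=(1-t)v+tw$. Therefore
$$\begin{aligned}\|Ay\|^2+\sigma\|v-w\|^2&=(1-t)\|v\|^2+t\|w\|^2\\&\le\|h\|^2-2\langle h,b\rangle+\frac{\|b\|^2}{1-t}=\|a\|^2+\frac t{1-t}\|b\|^2.\end{aligned}$$
Multiplying by $\sigma$ gives the result. ∎

In the rest of this section, $\delta\in(0,\frac12]$ is fixed. The letter $c$ denotes positive constants which depend only on $\delta$ and may change from line to line. We consider any sequence $\{x_n\}\subset C$ and steps $t_n\ge\delta$, and we write
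$$y_n=T_{t_n}x_n=x_n-t_nh_n,\quad h_n=a_n+b_n,\quad a_n=Ax_n,\quad b_n\in By_n,\quad e_n=x_{n+1}-y_n.\tag{3.3}$$
An index $n$ is called *short* if $t_n\le1-\delta$, and *long* otherwise. The following is a perturbed form of the familiar monotonicity of the residual.

**Lemma 7.** *If $n$ is short, then, whether or not $n+1$ is short,*
$$\|h_{n+1}\|^2+\frac\delta2\big(\|a_{n+1}-a_n\|^2+\|b_{n+1}-b_n\|^2\big)\le\|h_n\|^2+\frac4{\delta^3}\|e_n\|^2.$$

*Proof.* Put $a=a_{n+1}-a_n$ and $b=b_{n+1}-b_n$. From $x_{n+1}-x_n=e_n-t_nh_n$, (2.1) and $(1-t_n)/t_n\ge\delta$, we get
$$\|h_n+a\|^2\le\|h_n\|^2-\delta\|a\|^2+\frac2\delta\|a\|\|e_n\|.$$
From $y_{n+1}-y_n=e_n-t_{n+1}h_{n+1}$ and the monotonicity of $B$, we get
$$\|h_{n+1}-b\|^2\ge\|h_{n+1}\|^2+\|b\|^2-\frac2\delta\|b\|\|e_n\|.$$
The two left-hand sides are equal. It remains to use $\frac2\delta r\|e_n\|\le\frac\delta2r^2+\frac2{\delta^3}\|e_n\|^2$ with $r=\|a\|$ and $r=\|b\|$. ∎

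A long step can multiply the residual by a large factor. We show that almost all of this increase disappears during the subsequent short steps. The proof compares the sequence with an orbit which omits the long step.

**Lemma 8.** *Let $L\ge1$, $N\ge L^2$ and $t_m\le L$. Suppose that $m-1$ and $m+1,\dots,m+N$ are short, and put $E=\sum_{n=m-1}^{m+N-1}\|e_n\|^2$. Then*
$$\|h_{m+N}\|^2\le\Big(1+\frac{cL^2}N\Big)\|h_{m-1}\|^2+cE.$$

*Proof.* Shift the indices so that $m=0$, and put $\rho=\|h_{-1}\|$. Define
$$x_1'=y_{-1},\qquad x_{k+1}'=T_{t_k}x_k'=x_k'-t_kh_k'\quad(1\le k\le N),$$
and let $\Delta_j=\|h_{j+1}'-h_j'\|$. Lemma 7, applied to the unperturbed orbit $x_{-1},x_1',x_2',\dots$, gives
$$\|h_k'\|^2\le\rho^2-\frac\delta4\sum_{j=1}^{k-1}\Delta_j^2,\quad1\le k\le N.\tag{3.4}$$

Put $z_k=x_k-x_k'$, $\xi_k=t_k(h_k-h_k')$ and $R=\|z_1\|+\sum_{k=1}^{N-1}\|e_k\|$. We have $z_{k+1}=z_k-\xi_k+e_k$ and, by (3.2),
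$$\|z_k-\xi_k\|^2\le\|z_k\|^2-\delta\|\xi_k\|^2.$$
Hence $\|z_k-\xi_k\|\le\|z_k\|\le R$ for $k\le N$. Summing the displayed inequality, and using $\sum_{j=1}^k\xi_j=z_1+\sum_{j=1}^{k-1}e_j-(z_k-\xi_k)$, we obtain
$$\delta\sum_{k=1}^N\|\xi_k\|^2\le\|z_1\|^2+2R\sum_{k=1}^{N-1}\|e_k\|\le2R^2,\qquad\Big\|\sum_{j=1}^k\xi_j\Big\|\le2R.\tag{3.5}$$
Moreover, $z_1=e_{-1}+e_0-t_0h_0$, and $\|h_0\|^2\le\rho^2+cE$ by Lemma 7. Since $L^2\le N$, it follows that
$$R^2\le c(L^2\rho^2+NE).\tag{3.6}$$

Let $p_k=N+1-k$ and $W=\sum_{k=1}^Np_kt_k\ge\delta N^2/2$. We multiply the identity
$$t_k\|h_k\|^2=t_k\|h_k'\|^2+2\langle h_k',\xi_k\rangle+\|\xi_k\|^2/t_k$$
by $p_k$ and sum over $1\le k\le N$. Since $\sum_{k>j}p_kt_k\ge\delta(N-j)^2/2$, (3.4) yields
$$\sum_kp_kt_k\|h_k'\|^2\le W\rho^2-\frac{\delta^2}8\sum_{j=1}^{N-1}(N-j)^2\Delta_j^2.$$
Summation by parts and (3.5) yield
$$2\sum_kp_k\langle h_k',\xi_k\rangle\le4R\Big(N\rho+\sum_{j=1}^{N-1}(N-j)\Delta_j\Big),\qquad\sum_k\frac{p_k}{t_k}\|\xi_k\|^2\le\frac{2NR^2}{\delta^2}.$$
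Using $4Rr-\delta^2r^2/8\le32R^2/\delta^2$ with $r=(N-j)\Delta_j$, we arrive at
$$\sum_kp_kt_k\|h_k\|^2\le W\rho^2+cN(\rho^2+R^2).$$
By Lemma 7, $\|h_N\|^2\le\|h_k\|^2+cE$ for $1\le k\le N$. Dividing by $W$, we thus have
$$\|h_N\|^2\le\rho^2+\frac cN(\rho^2+R^2)+cE.$$
Now (3.6) gives the assertion. ∎

We can now estimate a whole block of steps around a long one.

**Lemma 9.** *Put $\nu=78\delta^{-3}$. There is $\kappa_0\ge1$, depending only on $\delta$, with the following property. Let $L\ge1$, and suppose that either*

(a) *$q=p+1$ and $p$ is short, or*

(b) *$p=m-N$ and $q=m+N$, where $N\ge\kappa_0L^{5/2}$, $t_m\le L$, and all indices in $[p,q]$ other than $m$ are short.*

*Put $\Sigma=\sum_{n=p}^{q-1}\|x_n-y_n\|^2$ and $E=\sum_{n=p}^{q-1}\|e_n\|^2$. Then*
$$\sum_{n=p}^{q-1}\big(\|y_n\|^2-\|x_n\|^2\big)+\nu L^3\big(\|h_q\|^2-\|h_p\|^2\big)\le-\frac{\delta^2}4\Sigma+cL^3E,\tag{3.7}$$
$$\|h_q\|^2\le c\Big(\frac\Sigma{q-p}+E\Big).\tag{3.8}$$

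*Proof.* Put $d_n=\|a_n\|^2+\|b_n\|^2$. For short $n$, (3.1) and (3.3) give
$$\|y_n\|^2-\|x_n\|^2\le-\delta^2d_n,\qquad\|x_n-y_n\|^2\le\|h_n\|^2\le2d_n.\tag{3.9}$$
Together with Lemma 7 and $\|h_n\|\le\|x_n-y_n\|/\delta$, this settles case (a).

Consider case (b). We require $\kappa_0\ge13\delta^{-2}$; the constants $c$ below do not depend on $\kappa_0$. Averaging the inequalities $\|h_q\|^2\le\|h_n\|^2+cE$ over $m<n<q$ gives (3.8). To prove (3.7), put
$$\rho=\|h_{m-1}\|,\qquad S=\sum_{n=p}^{m-1}d_n,\qquad Q=\sum_{n=p}^{m-2}\|a_{n+1}-a_n\|^2.$$
Lemma 7 gives
$$\rho^2\le\frac{2S}N+cE,\qquad\|h_m\|^2+\frac\delta2\|a_m-a_{m-1}\|^2\le\rho^2+cE,\tag{3.10}$$
and also $\rho^2+\frac\delta2Q\le\|h_p\|^2+cE$. Combining the last inequality with Lemma 8, we get
$$\frac\delta2Q\le\|h_p\|^2-\|h_q\|^2+\frac{cL^2}N\rho^2+cE.\tag{3.11}$$

Let $K=\lceil12\delta^{-2}L^{3/2}\rceil$, so that $K\le13\delta^{-2}L^{3/2}\le N$. Some $n\in[m-K,m-1]$ satisfies $\|a_n\|^2\le S/K$, and $\|a_{m-1}-a_n\|^2\le KQ$ for this $n$. Hence, by (3.10),
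$$\|a_m\|^2\le\frac{3S}K+3KQ+c(\rho^2+E).\tag{3.12}$$
At the index $m$, (3.1) gives
$$\|y_m\|^2-\|x_m\|^2\le t_m^2\big(\|a_m\|^2-\|b_m\|^2\big)=2t_m^2\langle a_m,h_m\rangle-\|x_m-y_m\|^2.$$
Using (3.10)–(3.12) and $L^5/N\le L^{5/2}$, we deduce that
$$\begin{aligned}\|y_m\|^2-\|x_m\|^2+\|x_m-y_m\|^2&\le L^{3/2}\|a_m\|^2+L^{5/2}\|h_m\|^2\\&\le\frac{\delta^2}4S+\nu L^3\frac\delta2Q+cL^{5/2}(\rho^2+E)\\&\le\frac{\delta^2}4S+\nu L^3\big(\|h_p\|^2-\|h_q\|^2\big)+cL^{5/2}\rho^2+cL^3E\\&\le\Big(\frac{\delta^2}4+\frac c{\kappa_0}\Big)S+\nu L^3\big(\|h_p\|^2-\|h_q\|^2\big)+cL^3E.\end{aligned}$$
Choose $\kappa_0$ so large that the coefficient of $S$ is at most $\delta^2/2$. Adding the first inequality of (3.9) for the short indices in $[p,q)$, and then using the second one, we obtain (3.7). ∎

## 4. Main Results

Our first theorem generalizes Theorem 1. Condition (ii) shows that regularity of $\{\alpha_n\}$ is needed only near one point of the disk.

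**Theorem 10.** *Under the standing assumptions, let $\{x_n\}$ be generated by (1.1), where*
$$\lambda_n\ge a>0,\qquad(\lambda_n-\alpha)^2+(\lambda_{n+1}-\alpha)^2\le2\alpha^2,\quad\forall n\in\mathbb N,$$
*$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Suppose that one of the following holds:*

(i) *$\sum_n|\alpha_{n+1}-\alpha_n|<\infty$, or $\alpha_{n+1}/\alpha_n\to1$;*

(ii) *$(2\alpha,2\alpha)$ is not a cluster point of the sequence $\{(\lambda_n,\lambda_{n+1})\}$.*

*Then $\{x_n\}$ converges strongly to $P_Zu$.*

*Proof.* We use the notation (3.3), with $e_n=\alpha_n(u-y_n)$, and we have to show that $x_n\to0$. Put $\sigma_n=t_n(1-t_n)$ and $\mu_n=\max\{-\sigma_n,0\}$. The disk condition says that $\sigma_n+\sigma_{n+1}\ge0$. Hence
$$\mu_{n+1}\le\max\{\sigma_n,0\}\le\tfrac14.\tag{4.1}$$

*Step 1. A basic inequality.* Define
$$V_n=\|x_n\|^2+\mu_n\|a_n\|^2,\qquad W_n=\|y_n\|^2+\mu_{n+1}\|Ay_n\|^2,\qquad D_n=V_n-W_n,$$
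and $g_n=2\langle a_n,x_n\rangle-\|a_n\|^2\ge0$. By (3.1),
$$D_n\ge t_ng_n+\max\{\sigma_n,0\}\|a_n\|^2+t_n^2\|b_n\|^2-\mu_{n+1}\|Ay_n\|^2.$$
When $t_n<1$, let $v_n,w_n$ be the vectors of Lemma 6. That lemma and (4.1) show that
$$\begin{aligned}&D_n\ge t_ng_n\ge0&&\text{for all }n,\\&D_n\ge t_n^2\|b_n\|^2&&\text{if }t_{n+1}\le1,\\&D_n\ge\sigma_n^2\|v_n-w_n\|^2&&\text{if }t_n<1.\end{aligned}\tag{4.2}$$

Next, we have
$$\|x_{n+1}\|^2=\|y_n\|^2-2\alpha_n\|y_n\|^2+2\alpha_n\langle u,y_n\rangle+\|e_n\|^2.\tag{4.3}$$
Since $\|Ax_{n+1}-Ay_n-e_n\|\le\|e_n\|$ and $2\langle Ay_n,y_n\rangle\ge\|Ay_n\|^2$, we also have
$$\begin{aligned}\|Ax_{n+1}\|^2-\|Ay_n\|^2&\le2\langle Ay_n,e_n\rangle+2\|Ay_n\|\|e_n\|+4\|e_n\|^2\\&\le\alpha_n\big(4\|u\|\|Ay_n\|-\|Ay_n\|^2+2\|Ay_n\|\|y_n\|\big)+4\|e_n\|^2\\&\le\alpha_n\big(4\|u\|\|Ay_n\|+\|y_n\|^2\big)+4\|e_n\|^2.\end{aligned}$$
Put
$$\gamma_n=2\langle u,y_n\rangle+4\mu_{n+1}\|u\|\|Ay_n\|+4\alpha_n\|u\|^2.$$
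We may assume that $\alpha_n\le3/16$. From (4.1), $\|e_n\|^2\le2\alpha_n^2(\|u\|^2+\|y_n\|^2)$ and $W_n\le2\|y_n\|^2$, we obtain
$$V_{n+1}\le W_n-\alpha_n\|y_n\|^2+\alpha_n\gamma_n\le\Big(1-\frac{\alpha_n}2\Big)W_n+\alpha_n\gamma_n.\tag{4.4}$$
Now $\gamma_n\le4\|u\|\|y_n\|+4\|u\|^2\le\frac14W_n+20\|u\|^2$, so that
$$V_{n+1}\le(1-\alpha_n/4)V_n+20\alpha_n\|u\|^2.$$
Thus $\{V_n\}$ is bounded. Consequently $\{x_n\}$, $\{y_n\}$, $\{a_n\}$, $\{b_n\}$, $\{D_n\}$ and $\{\gamma_n\}$ are bounded, and $e_n\to0$. Moreover, (4.4) gives
$$V_{n+1}-V_n\le-\tfrac12D_n+\alpha_n\big(\gamma_n-\tfrac12V_n\big).\tag{4.5}$$

*Step 2. Indices near which $D_n$ is small.* Let $n\to\infty$ along a sequence of indices for which $D_{n+k}\to0$, $-2\le k\le1$. We claim that, along this sequence,
$$|t_n-1|\,\|x_n-y_n\|\to0,\qquad y_n-Tx_n\to0,\qquad\gamma_n-2\langle u,y_n\rangle\to0.\tag{4.6}$$
By Lemma 2, it suffices to prove the first assertion and $\mu_{n+1}Ay_n\to0$. Passing to subsequences, we may assume that $t_n\to t$ and that $t_{n-1}$ converges. If $t=1$, both statements are clear from boundedness and (4.1).

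Suppose that $t<1$. By (4.2), $b_{n-1}\to0$ and $v_n-w_n\to0$. The monotonicity of $B$ gives
$$\langle b_{n-1}-b_n,\,t_nh_n-e_{n-1}\rangle\ge0,$$
so $\limsup\langle b_n,h_n\rangle\le0$. On the other hand, $\|w_n\|\le\|h_n\|$ implies $\|v_n\|^2\le\|h_n\|^2+o(1)$, that is,
$$\|b_n\|^2\le2(1-t_n)\langle b_n,h_n\rangle+o(1).$$
Hence $b_n\to0$. Lemma 6 now gives $Ay_n=a_n+o(1)$. Therefore $a_{n+1}=a_n+o(1)$ and $x_{n+1}=x_n-t_na_n+o(1)$, so that
$$g_{n+1}=g_n-2t_n\|a_n\|^2+o(1).$$
Since $g_n,g_{n+1}\to0$ by (4.2), we conclude that $a_n\to0$. Thus $x_n-y_n\to0$ and $Ay_n\to0$. This argument used only $D_{n-1},D_n,D_{n+1}\to0$.

Suppose that $t>1$. Then $\mu_{n+1}=0$ eventually, and $\lim t_{n-1}<1$ by (4.1). The preceding case, applied at $n-1$, gives $a_{n-1},b_{n-1},a_n\to0$. Since $y_{n-1}=J_{t_n}(y_{n-1}+t_nb_{n-1})$, we have
$$\|y_n-y_{n-1}\|\le\|e_{n-1}-t_n(a_n+b_{n-1})\|\to0.$$
Hence $x_n-y_n\to0$, and (4.6) is proved.

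*Step 3. Averages of $\gamma_n$.* Fix $\varepsilon>0$. In case (i), choose $K$ by Lemma 3(b) for $\varepsilon/2$ and some $R>\sup_n\|y_n\|$. In case (ii), put $K=1$. We claim that there is $M>0$ such that, for all large $n$,
$$\bar\gamma_n:=\frac1K\sum_{k=0}^{K-1}\gamma_{n+k}\le\varepsilon+M\sum_{k=-2}^{K+1}D_{n+k}.\tag{4.7}$$
Otherwise, since $\{\gamma_n\}$ is bounded, there is a sequence of indices $n\to\infty$ along which $\bar\gamma_n>\varepsilon$ and the last sum tends to zero. Then (4.6) holds at each of $n,\dots,n+K$.

In case (i), it follows that $y_{n+k}-T^ky_n\to0$ for $0\le k<K$. Thus $\limsup\bar\gamma_n\le\varepsilon/2$, a contradiction.

In case (ii), along a subsequence either $t_n$ or $t_{n+1}$ stays away from $1$. Then $x_n-y_n\to0$ or $x_{n+1}-y_{n+1}\to0$. In either event (4.6) gives $y_n-Ty_n\to0$. Lemma 3(a) yields $\limsup\gamma_n\le0$, again a contradiction.

*Step 4. Conclusion.* We have $\gamma_n-\bar\gamma_n=\Gamma_n-\Gamma_{n+1}$, where the sequence $\Gamma_n=\frac1K\sum_{k=0}^{K-1}\sum_{j=0}^{k-1}\gamma_{n+j}$ is bounded, and vanishes in case (ii). Hence, in both cases, for large $p$ and all $q>p$,
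$$\sum_{n=p}^{q-1}\alpha_n(\gamma_n-\bar\gamma_n)=\alpha_p\Gamma_p-\alpha_q\Gamma_q+\sum_{n=p}^{q-1}(\alpha_{n+1}-\alpha_n)\Gamma_{n+1}\le\varepsilon+\varepsilon\sum_{n=p}^{q-1}\alpha_n.$$
Since $\alpha_n\to0$ and $\{D_n\}$ is bounded, we also have, for large $p$,
$$M\sum_{n=p}^{q-1}\alpha_n\sum_{k=-2}^{K+1}D_{n+k}\le M(K+4)\Big(\sup_{n\ge p}\alpha_n\Big)\sum_{n=p-2}^{q+K}D_n\le\varepsilon+\frac12\sum_{n=p}^{q-1}D_n.$$
Summing (4.5) and using (4.7), we get
$$V_q-V_p\le2\varepsilon+\sum_{n=p}^{q-1}\frac{\alpha_n}2(4\varepsilon-V_n).$$
By Lemma 4, $V_n\to0$, and therefore $x_n\to0$. ∎

In our second theorem the steps may be unbounded.

**Theorem 11.** *For every $\delta\in(0,\frac12]$ there is $\kappa>0$, depending only on $\delta$, with the following property. Under the standing assumptions, let $\{x_n\}$ be generated by (1.1) and put $t_n=\lambda_n/(2\alpha)$. Let $\{L_n\}\subset[1,\infty)$ be a nondecreasing sequence such that*
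$$\delta\le t_n\le L_n,\qquad L_{n+1}^3-L_n^3\to0,\qquad\alpha_nL_n^3\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,$$
*and suppose that*
$$n-m\ge\kappa L_n^{5/2}\quad\text{whenever }m<n\text{ and }t_m,t_n>1-\delta.\tag{4.8}$$
*Then $\{x_n\}$ converges strongly to $P_Zu$.*

*Proof.* Take $\kappa=15\kappa_0$, with $\kappa_0$ as in Lemma 9. For a long index $m$, put
$$N_m=\lceil\kappa_0(2L_m)^{5/2}\rceil\le7\kappa_0L_m^{5/2}.$$
By (4.8), the intervals $[m-N_m,m+N_m]$ are pairwise disjoint. Since $L_m^3=o(m)$, we have $N_m=o(m)$. It follows that $L_m^3-L_{m-N_m}^3=o(N_m)=o(L_m^3)$, so $L_m\le2L_{m-N_m}$ for all sufficiently large long indices $m$.

We may therefore divide a tail of $\mathbb N$ into consecutive segments $[p,q)$, each of which is either a single short index or an interval $[m-N_m,m+N_m)$ with $m$ long. Lemma 9 applies to each segment with $L=2L_p$. Put
$$\omega_n=8\nu L_n^3,\qquad V_n=\|x_n\|^2+\omega_n\|h_n\|^2.$$
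For a segment $[p,q)$, let $\Sigma$ and $E$ be as in Lemma 9, and put
$$\beta=\sum_{n=p}^{q-1}\alpha_n,\qquad Y=\sum_{n=p}^{q-1}\alpha_n\|y_n\|^2.$$
Below, limits are taken as $p\to\infty$ through the left endpoints of the segments. We have $q-p\le c\,\omega_p$ and $\omega_q-\omega_p=o(q-p)$, so $\omega_q\le2\omega_p$ eventually. Also $\omega_p\max_{p\le n<q}\alpha_n\to0$. Since $\|e_n\|^2\le2\alpha_n^2(\|u\|^2+\|y_n\|^2)$, it follows that
$$\beta\to0,\qquad\frac{\beta\omega_q}{q-p}\to0,\qquad\omega_qE=o(1)(\beta+Y).\tag{4.9}$$
Together with (3.8), these estimates give
$$(\omega_q-\omega_p+\beta\omega_q)\|h_q\|^2=o(1)(\beta+Y+\Sigma).\tag{4.10}$$

Fix $\varepsilon>0$. There is $M>0$ such that
$$2\langle u,y_n\rangle\le\varepsilon+\tfrac12\|y_n\|^2+M\|x_n-y_n\|^2,\quad\forall n\in\mathbb N.$$
Indeed, this is clear if $\|y_n\|\ge4\|u\|$, and otherwise it follows from Lemmas 2 and 3(a). Summing (4.3) over the segment and using (3.7), (4.9) and (4.10), we obtain
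$$V_q-V_p\le-\frac32Y-\frac{\delta^2}4\Sigma+\varepsilon\beta+o(1)(\beta+Y+\Sigma).\tag{4.11}$$

We have $\|x_{k+1}\|\le\|y_k\|+\alpha_k\|u\|$ for all $k$, and $\|y_k\|\le\|x_k\|$ for short $k$. A segment contains at most one long index. Hence, for $p\le n<q$,
$$\|x_q\|\le\|y_n\|+\sqrt\Sigma+\beta\|u\|,\qquad\|x_n\|\le\|x_p\|+\sqrt\Sigma+\beta\|u\|.\tag{4.12}$$
Square the first inequality, multiply by $\alpha_n/3$ and sum. In view of (4.9) and (4.10), this gives
$$\frac\beta3V_q\le Y+o(1)(\beta+Y+\Sigma).$$
Adding this to (4.11), we find that for all sufficiently late segments
$$\Big(1+\frac\beta3\Big)V_q+\frac{\delta^2}8\Sigma\le V_p+2\varepsilon\beta.\tag{4.13}$$
In particular, $V_q-V_p\le\frac\beta{3+\beta}(6\varepsilon-V_p)$. The sum of $\beta/(3+\beta)$ over the segments is infinite. By Lemma 4, $V_p\to0$ along the endpoints. Then $\Sigma\to0$ by (4.13), and the second inequality of (4.12) shows that $x_n\to0$. ∎

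**Remark 1.** If $L_n$ is constant, Theorem 11 asks of $\{\alpha_n\}$ only that $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. For $\alpha_n=1/(n+1)$, one may take $L_n=n^\theta$ with $0<\theta<1/3$. Thus steps $\lambda_n=2\alpha n^\theta$ are allowed at distances $\kappa n^{5\theta/2}$ from one another. We do not claim that the two growth conditions involving $L_n^3$ are optimal.

We now show that the disk in Theorem 10 and the exponent in (4.8) are optimal. Call a sequence $\{\lambda_n\}$ *unstable* if there are a finite-dimensional space $H=C$, linear operators $A,B$ satisfying the standing assumptions, and $x_1\in H$ such that, for $u=0$, the sequence (1.1) is unbounded for every $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$.

**Theorem 12.** (a) *A sequence $\{\lambda_n\}\subset(0,\infty)$ of period $\ell$ is unstable if $\sum_{n=1}^\ell(\lambda_n-\alpha)^2>\ell\alpha^2$. In particular, every positive sequence of period two which violates the disk condition in (1.2) is unstable.*

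(b) *For every $s\in(0,1)$ there are $\kappa,\kappa'>0$ with the following property. Let $t\ge1$ and $N\in\mathbb N$, and let $\{\lambda_n\}$ be the periodic repetition of $N$ steps $2\alpha s$ followed by one step $2\alpha t$. If $N\ge\kappa t^{5/2}$, then (1.1) converges strongly to $P_Zu$ under the standing assumptions whenever $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. If $N\le\kappa't^{5/2}$, then $\{\lambda_n\}$ is unstable.*

*Proof.* We regard $\mathbb C^d$ as a real Hilbert space and use complex linear operators. To prove instability, it suffices to show that the product of the mappings $T_{t_n}$ over one period has an eigenvalue $\zeta$ with $|\zeta|>1$. Indeed, if $x_1$ is a corresponding eigenvector and $\ell$ is the period, then
$$\|x_{k\ell+1}\|=|\zeta|^k\prod_{n=1}^{k\ell}(1-\alpha_n)\,\|x_1\|\to\infty.$$

(a) Let $H=\mathbb C$ and $B=0$, and let $A$ be multiplication by $\eta\ne0$, where $|1-\eta|=1$. Then (2.1) holds and $|1-t_n\eta|^2=1-t_n(1-t_n)|\eta|^2$. The hypothesis means that $\sum_{n=1}^\ell t_n(1-t_n)<0$. Hence $\prod_{n=1}^\ell|1-t_n\eta|>1$ when $|\eta|$ is small.

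(b) The first assertion is Theorem 11 with $\delta=\min\{s,1-s\}$ and $L_n=t$. For the second, we may assume that $t$ exceeds any given constant depending on $s$, because $1\le\kappa't^{5/2}$ and $\kappa'$ can be decreased. If $t\ge2$ and $N\le t^2$, then $Ns(1-s)<t(t-1)$ and (a) applies. So let $t^2<N\le\kappa't^{5/2}$. Below, $c$ depends only on $s$.

*The operators.* Let $D\ge1$ be a constant to be chosen, depending only on $s$. Put
$$d=\lceil DNt^{-3/2}\rceil,\qquad\theta=\frac{40\pi d}N,\qquad r=\cos\theta,\qquad\gamma=\frac{t\theta}s.$$
Then
$$40\pi Dt^{-3/2}\le\theta\le80\pi Dt^{-3/2}.\tag{4.14}$$
For large $t$ we have $\theta<1$, and so $20d<N$. Let $U$ be the diagonal operator on $\mathbb C^d$ with entries $e^{i\theta_k}$, where $\theta_k=2\pi k/N$ and $19d<k\le20d$. Let $v=d^{-1/2}(1,\dots,1)$, and let $P$ be the orthogonal projection onto $\mathbb Cv$. Define
$$A=\Big(\frac it+\frac1{t^2}\Big)P,\qquad B_0=\frac{r^{-1}U-I}s,\qquad B=B_0-\frac itP.$$
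Since $t^{-2}+t^{-4}\le2t^{-2}$, the operator $A$ satisfies (2.1). Since $\cos\theta_k\ge r>0$, the linear operators $B_0$ and $B$ are monotone, hence maximal monotone.

*The short steps.* We show that $T_s^N$ is close to $I$, by an estimate in the spirit of Kato's smooth perturbations [10]. Let $\|z_0\|=1$, $z_n=T_s^nz_0$ and $\Delta=\|z_N-z_0\|$. The equation $(I+sB)z_{n+1}=(I-sA)z_n$ can be written as
$$z_{n+1}=rU^{-1}(z_n+\epsilon_nv),\qquad\epsilon_nv=\frac{is}tP(z_{n+1}-z_n)-\frac s{t^2}Pz_n.$$
Thus $|\epsilon_n|\le t^{-1}(\|z_{n+1}-z_n\|+\|Az_n\|)$. By (3.1) and (3.2),
$$\sum_{n=0}^{N-1}|\epsilon_n|^2\le\frac c{t^2}\big(1-\|z_N\|^2\big)\le\frac{c\Delta}{t^2}.$$
Since $U^N=I$, Parseval's identity for the discrete Fourier transform gives
$$\|z_N-r^Nz_0\|^2=\frac1d\sum_{19d<k\le20d}\Big|\sum_{n=0}^{N-1}\epsilon_nr^{N-n}e^{in\theta_k}\Big|^2\le\frac Nd\sum_{n=0}^{N-1}|\epsilon_n|^2\le\frac{cN\Delta}{dt^2}.$$
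As $1-r^N\le N\theta^2/2$, we get $\Delta\le N\theta^2/2+\big(cN\Delta/(dt^2)\big)^{1/2}$. Hence $\Delta\le N\theta^2+cN/(dt^2)$. By (4.14) and $N\le\kappa't^{5/2}$, this yields
$$\|T_s^N-I\|\le\big(80\pi D\kappa'+cD^{-2}\big)\gamma\le\frac\gamma{20},\tag{4.15}$$
if we choose first $D$ large and then $\kappa'$ small.

*The long step.* With $D$ fixed, $\gamma$ has the order $t^{-1/2}$ as $t\to\infty$, uniformly in $N$. Since $|\theta_k-\theta|\le\theta/20$, we have
$$\|tB_0-i\gamma I\|\le\Big(\frac1{20}+o(1)\Big)\gamma.$$
Furthermore,
$$T_t=I-(I+tB)^{-1}\big(tB_0+t^{-1}P\big),\qquad\big\|(I+tB)^{-1}-(I-iP)^{-1}\big\|\le\|tB_0\|,$$
where the inequality holds because both inverses have norm at most one. Put $G=I-i\gamma(I-iP)^{-1}$. For large $t$, we have $\|G\|\le2$ and
$$\|T_t-G\|\le\|tB_0-i\gamma I\|+t^{-1}+\gamma\|tB_0\|\le\frac\gamma{10}.$$
From $\|T_s\|\le1$ and (4.15), it follows that
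$$\|T_tT_s^N-G\|\le\frac\gamma5.$$

The operator $G$ is normal. It acts as $1+\gamma(1-i)/2$ on $\mathbb Cv$ and as $1-i\gamma$ on the orthogonal complement. These two numbers are $\gamma/\sqrt2$ apart. For $0\le\tau\le1$, the eigenvalues of $G+\tau(T_tT_s^N-G)$ therefore lie in the two disjoint closed disks of radius $\gamma/5$ about them. By continuity, the number of eigenvalues in each disk, counted with multiplicity, does not depend on $\tau$. Hence $T_tT_s^N$ has an eigenvalue with real part at least $1+3\gamma/10$. ∎

**Remark 2.** Suppose that $Ns(1-s)\ge t(t-1)$. If $B=0$, then $a_n=h_n$, and Lemma 7 with $e_n=0$ and (3.1) give $\|T_tT_s^Nx\|\le\|x\|$. The same holds if $A$ and $B$ are complex scalars, since then $|T_\tau|^2\le\exp(-\tau(1-\tau)|A|^2)$. In these two cases, a number of short steps of order $t^2$ already prevents the growth found in Theorem 12(b).

**Remark 3.** By Theorem 12(a) and the Cauchy–Schwarz inequality, a periodic sequence of steps which works for all $A$ and $B$ has mean at most $2\alpha$. Theorems 10 and 11 concern the admissibility of individual long steps, and they make no assertion about the speed of convergence.

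## 5. Applications

In this section we extend the step conditions of [15, Theorems 11, 13 and 18]. We say that $\{\alpha_n\}$ and $\{\lambda_n\}$ are *$\alpha$-admissible* if they satisfy the hypotheses of Theorem 10 or those of Theorem 11. In each statement, $u,x_1\in C$.

We begin with the variational inequality, whose solution set is
$$VI(C,A)=\{z\in C:\langle Az,y-z\rangle\ge0,\ \forall y\in C\}.$$

**Theorem 13.** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone with $VI(C,A)\ne\emptyset$, and let $\{\alpha_n\}$ and $\{\lambda_n\}$ be $\alpha$-admissible. Then the sequence*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)P_C(x_n-\lambda_nAx_n)$$
*converges strongly to $P_{VI(C,A)}u$.*

*Proof.* Take for $B$ the normal cone operator of $C$. Then $J_\lambda=P_C$ and $Z=VI(C,A)$, so Theorem 10 or Theorem 11 applies. ∎

The next result extends a theorem of Zhou [18] on strict pseudo-contractions.

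**Theorem 14.** *Let $k<1$, and let $U:C\to H$ satisfy*
$$\|Ux-Uy\|^2\le\|x-y\|^2+k\|(I-U)x-(I-U)y\|^2,\quad\forall x,y\in C.$$
*Suppose that the fixed point set $F(U)$ is nonempty, and let $\{\alpha_n\}$ and $\{\lambda_n\}$ be $\frac{1-k}2$-admissible. Then the sequence*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)P_C\big((1-\lambda_n)x_n+\lambda_nUx_n\big)$$
*converges strongly to $P_{F(U)}u$.*

*Proof.* By [15, Lemmas 5 and 8], $A=I-U$ is $\frac{1-k}2$-inverse-strongly monotone and $F(P_CU)=F(U)$. Since $VI(C,A)=F(P_CU)$, Theorem 13 gives the result. ∎

Finally, let $f:C\times C\to\mathbb R$ be such that, for all $x,y,z\in C$,

- $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$;
- $\limsup_{\tau\downarrow0}f(\tau z+(1-\tau)x,y)\le f(x,y)$;
- $f(x,\cdot)$ is convex and lower semicontinuous.

Define $B_fx=\{w\in H:f(x,y)\ge\langle w,y-x\rangle,\ \forall y\in C\}$ for $x\in C$, and $B_fx=\emptyset$ otherwise. By [14] (see also [15, Lemma 17]), $B_f$ is maximal monotone, and $R_\lambda x=(I+\lambda B_f)^{-1}x$ is the unique $z\in C$ such that
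$$f(z,y)+\frac1\lambda\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$

**Theorem 15.** *Let $f$ be as above, and let $A:C\to H$ be $\alpha$-inverse-strongly monotone. Suppose that*
$$EP(f,A)=\{z\in C:f(z,y)+\langle Az,y-z\rangle\ge0,\ \forall y\in C\}$$
*is nonempty, and let $\{\alpha_n\}$ and $\{\lambda_n\}$ be $\alpha$-admissible. Then the sequence*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)R_{\lambda_n}(x_n-\lambda_nAx_n)$$
*converges strongly to $P_{EP(f,A)}u$.*

*Proof.* By the definition of $B_f$, we have $(A+B_f)^{-1}0=EP(f,A)$. Apply Theorem 10 or Theorem 11 with $B=B_f$. ∎

## References

1. J. M. Altschuler and P. A. Parrilo, Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization, arXiv:2309.16530.

2. F. J. Aragón-Artacho and D. Torregrosa-Belén, A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes, *Set-Valued Var. Anal.*, **30** (2022), 1011-1029.

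3. J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, *C. R. Acad. Sci. Paris Sér. A-B*, **280** (1975), 1511-1514.

4. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

5. J. Bok and J. M. Altschuler, Accelerating proximal gradient descent via silver stepsizes, arXiv:2412.05497.

6. R. I. Boţ and D. Meier, A strongly convergent Krasnosel'skiĭ–Mann-type algorithm for finding a common fixed point of a countably infinite family of nonexpansive operators in Hilbert spaces, arXiv:1911.11656.

7. P. Giselsson, Nonlinear forward-backward splitting with projection correction, *SIAM J. Optim.*, **31** (2021), 2199-2226.

8. B. Grimmer, Provably faster gradient descent via long steps, *SIAM J. Optim.*, **34** (2024), 2588-2608.

9. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957-961.

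10. T. Kato, Wave operators and similarity for some non-selfadjoint operators, *Math. Ann.*, **162** (1966), 258-279.

11. G. López, V. Martín-Márquez, F. Wang and H.-K. Xu, Forward-backward splitting methods for accretive operators in Banach spaces, *Abstr. Appl. Anal.*, **2012**, Article ID 109236.

12. P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, **16** (2008), 899-912.

13. T. Suzuki, Reich's problem concerning Halpern's convergence, *Arch. Math.*, **92** (2009), 602-613.

14. S. Takahashi, W. Takahashi and M. Toyoda, Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces, *J. Optim. Theory Appl.*, **147** (2010), 27-41.

15. W. Takahashi, N.-C. Wong and J.-C. Yao, Two generalized strong convergence theorems of Halpern's type in Hilbert spaces and applications, *Taiwanese J. Math.*, **16** (2012), 1151-1172.

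16. R. Wittmann, Approximation of fixed points of nonexpansive mappings, *Arch. Math.*, **58** (1992), 486-491.

17. H.-K. Xu, Another control condition in an iterative method for nonexpansive mappings, *Bull. Austral. Math. Soc.*, **65** (2002), 109-113.

18. H. Zhou, Convergence theorems of fixed points for $k$-strict pseudo-contractions in Hilbert spaces, *Nonlinear Anal.*, **69** (2008), 456-462.
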